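# From Small Gaps to Small Subgradients: Closing the Complexity Gaps for Convex Finite Sums by Accelerated SVRG with Tracked Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

For a composite sum of $n$ convex $L$-smooth functions, Liu et al. (2022) state an objective gap of $O(LR^2/(nS^2))$ after $S$ epochs, where $R$ is the initial distance to a solution. We strengthen this guarantee. Our algorithm, TRAVIS (TRacked Accelerated Variance reductIon for Stationarity), returns a point that has this gap and also a subgradient of norm $O(LR/(nS^2))$. The gap bound alone yields only $O(LR/(\sqrt nS))$. The cost is $O(nS+n\log\log n)$ component gradients, where the additive term is unavoidable, and $O(\sqrt nS)$ proximal steps. From an initial gap $\Delta$, TRAVIS finds an $\epsilon$-stationary point with $O(n+\sqrt{nL\Delta}/\epsilon)$ gradients and no logarithmic factor. We prove matching lower bounds for all randomized algorithms. This determines the complexity of stationarity up to absolute constants, jointly in $n,L,R,\Delta,\epsilon$.

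## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}$$

with convex $L$-smooth $f_i$ and a proper closed convex $h$. An incremental first-order oracle (IFO) call returns $(f_i(x),\nabla f_i(x))$. A proximal call returns $\mathrm{prox}_{\alpha h}(x)$. Write $F^*=\inf F$. The starting point $x^{\rm in}\in\operatorname{dom}h$ satisfies

$$\operatorname{dist}(x^{\rm in},\arg\min F)\le R,\qquad F(x^{\rm in})-F^*\le\Delta. \tag{2}$$

One of $R,\Delta$ may be infinite.

Most work on (1) concerns the objective gap. Following SVRG (Johnson & Zhang, 2013), Katyusha (Allen-Zhu, 2018a) and Varag (Lan et al., 2019), VRADA (Song et al., 2020) reaches gap $\epsilon$ with $O(n\log\log n+\sqrt{nLR^2/\epsilon})$ calls. Woodworth & Srebro (2016) proved the lower bound $\Omega(n+\sqrt{nLR^2/\epsilon})$. Theorem 3.6 of Liu et al. (2022) states that their algorithm DAVIS has expected gap $O(LR^2/(nS^2))$ after $O(nS)$ calls.

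The gap cannot be observed, whereas a subgradient can be checked. Call $x$ *$\epsilon$-stationary* if $\operatorname{dist}(0,\partial F(x))\le\epsilon$. With logarithms in base 2, put

$$K_R=\frac{LR}{\epsilon},\qquad K_\Delta=\frac{L\Delta}{\epsilon^2},\qquad K=\min\{K_R,K_\Delta\},$$

$$D=\min\Big\{n,\frac{n\Delta}{LR^2}\Big\},\qquad \ell(s,t)=\log\Big(2+\frac{\log(2+s)}{\log(2+t)}\Big),\qquad \Lambda=\ell(D,n/K_R).$$

We always have $\Lambda=O(\log\log(4n))$, and $\Lambda=O(1)$ when $R=\infty$. Table 1 compares our result with the earlier bounds known to us.

*Table 1. IFO calls for an $\epsilon$-stationary point. Some earlier bounds are stated only for $h=0$.*

| Method | Oracle complexity |
|---|---|
| Full gradients (Kim & Fessler, 2021; Lee et al., 2021) | $O(n\sqrt K)$ |
| VRADA followed by one proximal gradient step | $O(n\log\log n+\sqrt nK_R)$ |
| Acc-SVRG-G (Zhou et al., 2022) | $O(n\log\min\{n,K_R\}+(nK_R)^{2/3})$ |
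| Regularized Katyusha (see Zhou et al., 2022) | $O((n+\sqrt{nK})\log K)$ |
| **TRAVIS (this paper)** | $O(n\Lambda+\sqrt{nK})$ |
| **Lower bound (this paper)** | $\Omega(n\Lambda+\sqrt{nK})$ |

**Motivations.** **(I)** Converting a gap into a subgradient by one gradient step loses a factor $\sqrt nS$. **Can the subgradient itself decay at the rate $1/(nS^2)$?**

**(II)** Regularization nearly attains that rate, but it uses logarithmically many stages, each with a full gradient. **Which of the extra passes over the data are necessary?**

**Our Main Contributions.**

- We attain the rate $1/(nS^2)$ for the gap and the subgradient at the same point. We use a factor $\sqrt n$ fewer proximal calls than DAVIS (Theorem 3.5).
- We convert a gap $\Delta$ into $\epsilon$-stationarity with $n+O(\min\{K_\Delta,\sqrt{nK_\Delta}\})$ IFO calls (Theorem 3.4).
- We prove that the IFO complexity is $\Theta(n\Lambda+\sqrt{nK})$ and that the proximal count $O(\sqrt K)$ is optimal as well (Theorem 4.1).

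Our bound has a warm-up term that the statement of Liu et al. lacks. Remark 3 shows that no algorithm can satisfy their statement without such a term. We use none of their results.

## 2. Related Work

All norms on $\mathbb R^d$ are Euclidean, and all hidden constants are absolute. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Assumption 2.1.** Every $f_i:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $h$ is proper, closed and convex.

### 2.1. Accelerated Variance Reduction

Our inner solver is assembled from known parts. These are the SVRG estimator, the snapshot momentum of Katyusha, the inner mini-batch acceleration of Murata & Suzuki (2017), and the weight schedule of VRADA. Updating a gradient estimate by sampled differences is the idea of SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018).

### 2.2. Making Gradients Small

Nesterov (2012) obtained small gradients by adding one quadratic. Allen-Zhu (2018b) introduced a sequence of quadratics with growing weights and moving centers. Lan et al. (2023) showed that this accumulative regularization loses no logarithm in the deterministic case. Our outer loop follows their scheme.

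The closest finite-sum work is Zhou et al. (2022), whose adaptively regularized method is optimal up to logarithmic factors. Zhou (2026) studies residuals of finite-sum monotone inclusions and also meets the $n\log n$ overhead of restarted regularization. In that larger class, the accuracy-dependent term is $\sqrt nLR/\epsilon$.

## 3. An Optimal Variance Reduction Algorithm for Stationarity

### 3.1. Main Ideas of TRAVIS

Stage $k$ adds a quadratic of weight $\mu_k$, and these weights grow geometrically up to $L$. Once $L/\mu_k\le n$, a stage needs only $O(L/\mu_k)$ samples, apart from its snapshot gradient.

In those stages we replace the snapshot gradient by a running estimate. An SVRG epoch with snapshot error $\zeta$ is an exact epoch for the objective plus $\langle\zeta,\cdot\rangle$. This linear term changes every subgradient by exactly $\zeta$, so it can be kept until the end. The next stage pays only for the change in $\zeta$, and its new quadratic absorbs that change.

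### 3.2. Stochastic Update Scheme in the Inner Loop

Let $\mathcal D_b(y,x)$ be the average of $\nabla f_i(y)-\nabla f_i(x)$ over $b$ fresh independent uniform indices.

**Algorithm 1.** $\mathrm{Epoch}(\psi,\tilde x,v,G,A,a)$

1. Set $N=\lceil a\sqrt{8L/(A+a)}\rceil$, $b=\lceil 4La^2/(AN)\rceil$, $x_0=\tilde x$, $z_0=v$, $W_0=0$.
2. For $t=1,\dots,N$, set
$$\begin{aligned}
&\alpha_t=a(2t-1)/N^2,\quad \beta_t=A(2t-1)/N^2,\quad W_t=W_{t-1}+\alpha_t+\beta_t,\\
&y_t=(W_{t-1}x_{t-1}+\beta_t\tilde x+\alpha_tz_{t-1})/W_t,\qquad g_t=G+\mathcal D_b(y_t,\tilde x),\\
&z_t=\mathrm{prox}_{\alpha_t\psi}(z_{t-1}-\alpha_tg_t),\qquad x_t=y_t+\alpha_t(z_t-z_{t-1})/W_t.
\end{aligned}$$
3. Return $(x_N,z_N)$.

The routine $\mathrm{Run}(\psi,x,A,\bar A)$ chains epochs with exact snapshots. It sets $v=x$ and, while $A<\bar A$, performs

$$a=\min\{\sqrt{nA/L},\ \bar A-A\},\qquad (x,v)\leftarrow\mathrm{Epoch}(\psi,x,v,\nabla f(x),A,a),\qquad A\leftarrow A+a.$$

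It then returns $x$.

### 3.3. Tracked Snapshots in the Outer Loop

For a budget $\kappa=4^Q$ with integer $Q\ge0$, define

$$\mu_k=4^kL/\kappa,\qquad \psi_k=h+\sum_{j=0}^k\frac{\mu_j}2\|\cdot-x^j\|^2.$$

A proximal step for $\psi_k$ costs one proximal call for $h$, as does the minimization in step 3 below.

**Algorithm 2.** $\mathrm{TRAVIS}(x^0,\kappa)$

1. Set $G^0=\nabla f(x^0)$.
2. For $k=0,\dots,Q-1$:
   - *Exact stage*, if $L/\mu_k>n$. Set $x^{k+1}=\mathrm{Run}(\psi_k,x^k,1/\mu_k,64/\mu_k)$ and $G^{k+1}=\nabla f(x^{k+1})$.
   - *Tracked stage*, otherwise. Let $x^{k+1}$ be the first output of $\mathrm{Epoch}(\psi_k,x^k,x^k,G^k,1/\mu_k,63/\mu_k)$. Set $G^{k+1}=G^k+\mathcal D_{32L/\mu_k}(x^{k+1},x^k)$.
3. Return $\hat x=\arg\min_u\{\langle G^Q,u\rangle+\psi_Q(u)\}$.

The optimality condition of step 3 gives

$$\hat g:=\nabla f(\hat x)-G^Q-\sum_{k=0}^Q\mu_k(\hat x-x^k)\in\partial F(\hat x). \tag{3}$$

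One more full gradient computes this certificate.

### 3.4. Optimal Convergence Guarantees

Assumption 2.1 is in force throughout. The proofs are in Appendix B.

#### 3.4.1. Core Lemmas

**Lemma 3.1 (One epoch).** *Let $\psi$ be proper, closed and convex, let $\tilde x,u\in\operatorname{dom}\psi$, and let $A,a>0$. Put $\Phi=f+\psi+\langle G-\nabla f(\tilde x),\cdot\rangle$. Algorithm 1 satisfies*

$$\mathbb E\big[(A+a)(\Phi(x_N)-\Phi(u))+\tfrac12\|z_N-u\|^2\big]\le A(\Phi(\tilde x)-\Phi(u))+\tfrac12\|v-u\|^2.$$

*With $m=4La^2/A$, it uses $O(1+m)$ IFO calls and $N\le1+\sqrt{2m}$ proximal steps.*

**Lemma 3.2 (Consecutive epochs).** *Let $p$ minimize $\Phi=f+\psi$, and let $1/L\le A\le\bar A$. The output of $\mathrm{Run}(\psi,x,A,\bar A)$ has expected gap at most*

$$\big[A(\Phi(x)-\Phi(p))+\tfrac12\|x-p\|^2\big]/\bar A.$$

*It uses $O\big(n\,\ell(\frac n{LA},\frac n{L\bar A})+\sqrt{nL\bar A}\big)$ IFO calls and $O(\sqrt{L\bar A})$ proximal steps.*

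For Algorithm 2, define

$$\zeta^k=G^k-\nabla f(x^k),\qquad \Phi_k=f+\psi_k+\langle\zeta^k,\cdot\rangle,\qquad \gamma_k=\Phi_k(x^k)-\min\Phi_k.$$

**Lemma 3.3 (One stage).** *For $0\le k<Q$,*

$$\mathbb E\gamma_{k+1}\le\frac{\mathbb E\gamma_k}{16},\qquad \mathbb E\|\zeta^{k+1}-\zeta^k\|^2\le\frac{\mu_k\mathbb E\gamma_k}4,\qquad \mathbb E\|x^{k+1}-x^k\|^2\le\frac{4\,\mathbb E\gamma_k}{\mu_k}.$$

*The last bound also holds for $k=Q$, with $x^{Q+1}=\hat x$.*

#### 3.4.2. Optimal Convergence Results

**Theorem 3.4.** *Let $\Delta_0=F(x^0)-F^*<\infty$. Algorithm 2 satisfies*

$$\mathbb E\|\hat g\|^2\le\frac{81L\Delta_0}{\kappa},\qquad \mathbb EF(\hat x)-F^*\le28\Delta_0.$$

*It uses $n+O(\min\{\kappa,\sqrt{n\kappa}\})$ IFO calls and $O(\sqrt\kappa)$ proximal calls.*

When $R<\infty$, we add a warm start. With $A_0=\max\{1/L,R^2/\Delta\}$, set

$$x'=\mathrm{prox}_{h/L}\big(x^{\rm in}-\nabla f(x^{\rm in})/L\big),\qquad x^0=\mathrm{Run}(h,x',A_0,\kappa/L). \tag{4}$$

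**Theorem 3.5.** *Assume (2) with $R<\infty$, and let $\kappa\ge LA_0$ be a power of 4. Algorithm 2 started from (4) satisfies*

$$\|\hat g\|_{L^2}\le\frac{12LR}{\kappa},\qquad \mathbb EF(\hat x)-F^*\le\frac{42LR^2}{\kappa}.$$

*In total it uses $O(n\,\ell(D,n/\kappa)+\sqrt{n\kappa})$ IFO calls and $O(\sqrt\kappa)$ proximal calls.*

**Remark 1.** Take $\Delta=\infty$ and $\kappa\in[nS^2,4nS^2)$. Then $A_0=1/L$, so the algorithm needs no knowledge of $R$ or $\Delta$. It gives

$$\mathbb EF(\hat x)-F^*\le\frac{42LR^2}{nS^2}\qquad\text{and}\qquad\|\hat g\|_{L^2}\le\frac{12LR}{nS^2}$$

with $O(nS+n\log\log(4n))$ IFO calls and $O(\sqrt nS)$ proximal calls.

**Remark 2.** If $F$ is $\sigma$-strongly convex, then $\Delta_0\le\operatorname{dist}(0,\partial F(x^0))^2/(2\sigma)$. Theorem 3.4 with $\kappa\ge162L/\sigma$ therefore halves the root-mean-square residual. The cost is $O(n+\sqrt{nL/\sigma})$ IFO calls, with no factor $\log(L/\sigma)$.

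### 3.5. Comparison with Existing Algorithms

- **Exact and tracked snapshots.** Accumulative regularization with a standard SVRG solver takes at least one full gradient per stage. All tracked stages together cost $O(\min\{n,\kappa\})$.
- **Proximal calls.** DAVIS uses $\Theta(nS)$ of them, against $O(\sqrt nS)$ here. Mini-batch savings of this kind were already known for the objective gap (Allen-Zhu, 2018a; Murata & Suzuki, 2017).
- **Direct and indirect acceleration.** TRAVIS is indirect in the terminology of Liu et al. Its regularization weights are fixed by $L$ and the budget, so they need no tuning.

## 4. Matching Lower Bounds

A randomized algorithm *succeeds with budgets $(T,P)$* if it behaves as follows in every dimension, on every instance satisfying Assumption 2.1 and (2). It makes at most $T$ IFO calls and $P$ proximal calls, and it returns an $\epsilon$-stationary point with probability at least $2/3$. It may know all parameters, choose indices adaptively, and query arbitrary points.

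**Theorem 4.1.** *Let $n\ge1$, $L,\epsilon>0$ and $R,\Delta\in(0,\infty]$ satisfy $2\le K<\infty$.*

1. *TRAVIS succeeds with $T=O(n\Lambda+\sqrt{nK})$ and $P=O(\sqrt K)$.*
2. *Every successful algorithm has $T=\Omega(n\Lambda+\sqrt{nK})$, even on instances with $h=0$.*
3. *Every successful algorithm has $P\ge\sqrt K/120-1$, whatever its finite budget $T$.*

In particular, the IFO complexity is

$$\Theta\Big(n+\frac{\sqrt{nL\Delta}}\epsilon\Big)\quad\text{if only }\Delta\text{ is bounded},$$

$$\Theta\Big(n\log\log(4n)+\sqrt{\frac{nLR}\epsilon}\Big)\quad\text{if only }R\text{ is bounded and }\epsilon\le\frac{LR}n.$$

The proof, in Appendix C, uses randomly hidden directions in the manner of Woodworth & Srebro (2016).

**Remark 3.** The same instances explain the warm-up term in Remark 1. There is $c>0$ such that, for large $n$, every algorithm with at most $cn\log\log n$ IFO calls has expected gap

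$$\Omega\Big(\frac{LR^2}{n}\cdot\frac{\log n}{\sqrt{\log\log n}}\Big)$$

on some instance. Thus Theorem 3.6 of Liu et al. cannot hold with an absolute constant for all $S$, $n$ and $d$.

## 5. Conclusions

After a necessary warm-up, the rate $1/(nS^2)$ holds for a computable subgradient as well as for the objective gap. The resulting gradient and proximal complexities are simultaneously optimal. The extra passes are needed only to turn a distance bound into a gap bound.

Our algorithm needs $L$, and our lower bounds need large dimension. We have not optimized the constants or treated the equality-constrained problem of Liu et al.

## Appendix A: Preliminaries

Let $B(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Theorem 2.1.5 of Nesterov (2004), averaged over $i$, gives

$$\frac1{2Ln}\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le B(x,y)\le\frac L2\|x-y\|^2. \tag{5}$$

If $z^+=\mathrm{prox}_{\alpha\psi}(z-\alpha g)$, the optimality condition gives, for all $u$,

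$$\alpha\big[\langle g,z^+-u\rangle+\psi(z^+)-\psi(u)\big]\le\tfrac12\|z-u\|^2-\tfrac12\|z^+-u\|^2-\tfrac12\|z^+-z\|^2. \tag{6}$$

If $\psi$ is $\mu$-strongly convex and $p$ minimizes $\Phi=f+\psi$, then $-\nabla f(p)\in\partial\psi(p)$. Hence

$$\Phi(x)-\Phi(p)\ge B(x,p)+\tfrac\mu2\|x-p\|^2. \tag{7}$$

Finally, let $C$ be nonempty, closed and convex, with projection $\Pi_C$. The function $\frac12\operatorname{dist}^2(\cdot,C)$ is convex and 1-smooth. Its gradient is $x-\Pi_Cx$, and its proximal map with step $\alpha$ is $(x+\alpha\Pi_Cx)/(1+\alpha)$.

## Appendix B: Proofs for Section 3

### Proof of Lemma 3.1

Adding one linear function to every $f_i$ changes neither $B$ nor $\mathcal D_b$. We may therefore assume $G=\nabla f(\tilde x)$.

Since $W_t=(A+a)t^2/N^2$, the choices of $N$ and $b$ give

$$\frac{L\alpha_t^2}{W_t}\le\frac{4La^2}{N^2(A+a)}\le\frac12,\qquad \frac{2L\alpha_t^2}{b\beta_t}\le\frac{4La^2}{AbN}\le1. \tag{8}$$

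Let $l$ be the tangent of $f$ at $y_t$. We have $W_tx_t=W_{t-1}x_{t-1}+\beta_t\tilde x+\alpha_tz_t$. By (5), (8) and $l\le f$,

$$\begin{aligned}
W_tf(x_t)&\le W_tl(x_t)+\tfrac14\|z_t-z_{t-1}\|^2\\
&\le W_{t-1}f(x_{t-1})+\beta_t\big[f(\tilde x)-B(\tilde x,y_t)\big]+\alpha_t\big[f(u)+\langle\nabla f(y_t),z_t-u\rangle\big]+\tfrac14\|z_t-z_{t-1}\|^2.
\end{aligned}$$

By convexity, $W_t\psi(x_t)\le W_{t-1}\psi(x_{t-1})+\beta_t\psi(\tilde x)+\alpha_t\psi(z_t)$.

Put $\xi_t=g_t-\nabla f(y_t)$ and $V_t=W_t(\Phi(x_t)-\Phi(u))+\frac12\|z_t-u\|^2$. Add the two inequalities, apply (6), and then apply Young's inequality:

$$\begin{aligned}
V_t-V_{t-1}-\beta_t(\Phi(\tilde x)-\Phi(u))&\le-\beta_tB(\tilde x,y_t)-\alpha_t\langle\xi_t,z_t-u\rangle-\tfrac14\|z_t-z_{t-1}\|^2\\
&\le-\beta_tB(\tilde x,y_t)-\alpha_t\langle\xi_t,z_{t-1}-u\rangle+\alpha_t^2\|\xi_t\|^2.
\end{aligned}$$

Given the past, $\xi_t$ has mean zero, and by (5) its second moment is at most $2LB(\tilde x,y_t)/b$. By (8), the last line has nonpositive expectation. Summing over $t$, with $\sum_t\beta_t=A$ and $W_N=A+a$, proves the inequality.

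The number of IFO calls is $2bN\le2(m+N)$, and $N\le1+a\sqrt{8L/A}=1+\sqrt{2m}$. ∎

### Proof of Lemma 3.2

Telescoping Lemma 3.1 with $u=p$ gives the gap bound. Each epoch has $m\le4n$, so it costs $O(n)$ IFO calls.

To count epochs, follow $r=LA/n$ as it increases from its initial value $r_0$ to $\bar r=L\bar A/n$. Every epoch except possibly the last maps $r$ to $r+\sqrt r$. Put $w=\min\{\bar r,1/2\}$.

- While $r<w$, the quantity $\log(1/r)$ at least halves. Since $\log(1/w)\ge\frac12\log(2+1/\bar r)$, there are $O(\ell(1/r_0,1/\bar r))$ such epochs.
- Once $r\ge1/2$, the quantity $\sqrt r$ grows by at least $1/3$. There are at most $1+3\sqrt{\bar r}$ such epochs.

This proves the IFO bound.

In every epoch but the last, $a\ge\sqrt{A/L}$. Also $\sqrt{A/L}\le A$, and $a^2/(A+a)$ increases with $a$. Hence $8La^2/(A+a)\ge4$, and

$$N\le2a\sqrt{8L/(A+a)}\le4\sqrt{8L}\,\big(\sqrt{A+a}-\sqrt A\big).$$

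The last epoch obeys the same bound plus one. Summing gives $O(\sqrt{L\bar A})$ proximal steps. ∎

### Proof of Lemma 3.3

Condition on the history before stage $k$. This fixes $\Phi_k$ and its minimizer $p$. Put $\delta_k=\Phi_k(x^{k+1})-\Phi_k(p)$. The exact stages come first, so $\zeta^k=\zeta^{k+1}=0$ in each of them.

*Progress within the stage.* By (7), $\frac12\|x^k-p\|^2\le\gamma_k/\mu_k$. Lemma 3.2 in an exact stage, or Lemma 3.1 in a tracked stage, gives

$$\mathbb E\delta_k\le\frac{2\,\mathbb E\gamma_k/\mu_k}{64/\mu_k}=\frac{\mathbb E\gamma_k}{32}. \tag{9}$$

Again by (7),

$$\|x^{k+1}-x^k\|\le\sqrt{2\gamma_k/\mu_k}+\sqrt{2\delta_k/\mu_k}.$$

Taking $L^2$ norms and using $\sqrt2+1/4\le2$ proves the third bound.

*Tracking error.* In a tracked stage, $\zeta^{k+1}-\zeta^k$ is the error of a mean of $32L/\mu_k$ fresh samples. By (5) and (7), one sample has second moment

$$\frac1n\sum_i\|\nabla f_i(x^{k+1})-\nabla f_i(x^k)\|^2\le4L\big[B(x^{k+1},p)+B(x^k,p)\big]\le4L(\delta_k+\gamma_k).$$

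So $\mathbb E\|\zeta^{k+1}-\zeta^k\|^2\le\frac{\mu_k}8\mathbb E(\delta_k+\gamma_k)\le\frac{\mu_k}4\mathbb E\gamma_k$, which is the second bound.

*Passing to the next stage.* For every $u$,

$$\begin{aligned}
\Phi_{k+1}(u)-\Phi_{k+1}(x^{k+1})&=\Phi_k(u)-\Phi_k(x^{k+1})+\langle\zeta^{k+1}-\zeta^k,u-x^{k+1}\rangle+\tfrac{\mu_{k+1}}2\|u-x^{k+1}\|^2\\
&\ge-\delta_k-\frac{\|\zeta^{k+1}-\zeta^k\|^2}{8\mu_k}.
\end{aligned}$$

With (9), this gives $\mathbb E\gamma_{k+1}\le(\frac1{32}+\frac1{32})\mathbb E\gamma_k$, which is the first bound.

*The final step.* Put $s=\hat x-x^Q$ and $\chi=\langle G^Q,\cdot\rangle+\psi_{Q-1}$, where $\psi_{-1}=h$. Since $\mu_Q=L$, we have $-Ls\in\partial\chi(\hat x)$. Hence $\chi(\hat x)-\chi(x^Q)\le-L\|s\|^2$. At $u=x^Q+s/2$, convexity of $\chi$ and (5) give

$$-\gamma_Q\le\Phi_Q(u)-\Phi_Q(x^Q)=\chi(u)-\chi(x^Q)+B(u,x^Q)+\tfrac L2\|u-x^Q\|^2\le-\tfrac L4\|s\|^2.\qquad∎$$

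### Proof of Theorem 3.4

Since $\zeta^0=0$, we have $\gamma_0\le\Delta_0$. Put $\sigma=\sqrt{\mu_0\Delta_0}$. Lemma 3.3 yields $\mathbb E\gamma_k\le16^{-k}\Delta_0$, and so

$$\|\zeta^{k+1}-\zeta^k\|_{L^2}\le2^{-k-1}\sigma,\qquad \|x^{k+1}-x^k\|_{L^2}\le2\cdot8^{-k}\sigma/\mu_0.$$

Summing gives $\|\zeta^Q\|_{L^2}\le\sigma$ and $\|\hat x-x^k\|_{L^2}\le3\cdot8^{-k}\sigma/\mu_0$. By (3),

$$\|\hat g\|_{L^2}\le L\|\hat x-x^Q\|_{L^2}+\|\zeta^Q\|_{L^2}+\sum_{k=0}^Q\mu_k\|\hat x-x^k\|_{L^2}\le(2+1+6)\sigma.$$

This is the first claim. By convexity and Cauchy–Schwarz,

$$\mathbb EF(\hat x)-F(x^0)\le\mathbb E\langle\hat g,\hat x-x^0\rangle\le27\sigma^2/\mu_0=27\Delta_0,$$

which is the second.

By Lemmas 3.1 and 3.2, stage $k$ uses $O(\min\{L/\mu_k,\sqrt{nL/\mu_k}\})$ IFO calls and $O(\sqrt{L/\mu_k})$ proximal calls. Here the factor $\ell$ of an exact stage is bounded, because $n\mu_k/L<1$. Since $L/\mu_k=4^{-k}\kappa$, both sums are geometric. Step 1 adds $n$ IFO calls, and step 3 adds one proximal call. ∎

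### Proof of Theorem 3.5

Let $x^*$ be a nearest minimizer to $x^{\rm in}$. By (5) and (6), for every $u$,

$$\tfrac1L(F(x')-F(u))+\tfrac12\|x'-u\|^2\le\tfrac12\|x^{\rm in}-u\|^2.$$

Taking $u=x^{\rm in}$ shows $F(x')-F^*\le\Delta$. Taking $u=x^*$ and using $A_0\le1/L+R^2/\Delta$ gives

$$A_0(F(x')-F^*)+\tfrac12\|x'-x^*\|^2\le\tfrac32R^2.$$

Lemma 3.2 now gives $\mathbb EF(x^0)-F^*\le3LR^2/(2\kappa)$. Its cost is as stated, because $n/(LA_0)=D$. Apply Theorem 3.4 conditionally on $x^0$, and note that $81\cdot\frac32\le12^2$ and $28\cdot\frac32=42$. ∎

## Appendix C: Proofs for Section 4

### C.1. The Upper Bound

If $K=K_\Delta$, use Theorem 3.4 with $x^0=x^{\rm in}$ and $\kappa\in[243K,972K)$.

Otherwise $R\epsilon<\Delta$, so $LA_0\le K$. Use Theorem 3.5 with $\kappa\in[21K,84K)$, for which $\ell(D,n/\kappa)=O(\Lambda)$.

In both cases $\mathbb E\|\hat g\|^2\le\epsilon^2/3$. Markov's inequality proves part 1.

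### C.2. A Family of Hard Instances

From now on $x^{\rm in}=0$, and the notation is local to this appendix. For $J\ge1$, write $x=(x_0,\dots,x_J)$ with blocks in $\mathbb R^p$. Let $\bar x$ be obtained by projecting every block onto its unit ball.

Block $j$ carries orthonormal vectors $e_{j,1},\dots,e_{j,n}$, and we put $u_j=n^{-1/2}\sum_ie_{j,i}$. The frame of block 0 is fixed. The other frames are independent and uniformly random. Given vectors $w_{j,i}$ in block $j-1$ and numbers $c_j\ge0$, define

$$C_{j,i}=\{(y,z):\|y\|\le1,\ \|z\|\le1,\ \langle w_{j,i},y\rangle-\langle e_{j,i},z\rangle\le c_j\},$$

$$\phi_i(x)=\frac12\sum_{j=1}^J\operatorname{dist}^2\big((x_{j-1},x_j),C_{j,i}\big)+\frac1n\Big(\sum_{j=0}^J\frac{\nu_j}2\|x_j\|^2-\lambda_0\langle u_0,x_0\rangle\Big).$$

Put $\phi=\sum_i\phi_i$. We call the linear inequality in $C_{j,i}$ *link $(j,i)$*.

**Lemma C.1 (Planted minimizer).** *Let $x^*_j=s_ju_j$ with $s_j\in[\frac14,\frac12]$, and let $\lambda_0\ge0$. Suppose that, for $1\le j\le J$ and all $i$,*

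$$\|w_{j,i}\|\le1,\qquad \sum_iw_{j,i}=\sqrt n\,\Gamma_ju_{j-1},\qquad 0\le\lambda_j\le\sqrt n/2,$$

$$\langle w_{j,i},x^*_{j-1}\rangle-\langle e_{j,i},x^*_j\rangle-c_j=\lambda_j(1+\|w_{j,i}\|^2)/\sqrt n. \tag{10}$$

*Suppose also that $\nu_j=(\lambda_j-\Gamma_{j+1}\lambda_{j+1})/s_j\in(0,n]$ for $0\le j\le J$, where $\Gamma_{J+1}\lambda_{J+1}=0$. Put $\nu=\min_j\nu_j$. Then each $\phi_i$ is convex and 3-smooth, $\phi$ is $\nu$-strongly convex with minimizer $x^*$, and*

$$\|x^*\|\le\sqrt J,\qquad \phi(0)-\phi(x^*)\le\lambda_0/2,\qquad \|\nabla\phi(x)\|\ge\nu\|\bar x-x^*\|.$$

*Proof.* The distance terms with odd $j$ act on disjoint pairs of blocks, so their sum is 1-smooth. The same holds for even $j$. The quadratic part is 1-smooth because $\nu_j\le n$.

By (10), projecting $(x^*_{j-1},x^*_j)$ onto the half-space of link $(j,i)$ subtracts $\frac{\lambda_j}{\sqrt n}(w_{j,i},-e_{j,i})$. Each block moves by at most $1/2$, so this is also the projection onto $C_{j,i}$. Summing over $i$, block $j$ of $\nabla\phi(x^*)$ equals

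$$(\Gamma_{j+1}\lambda_{j+1}-\lambda_j+\nu_js_j)u_j=0.$$

Finally, $\phi(0)=0$, $\phi(x^*)\ge-\lambda_0s_0$, and $\|x-x^*\|\ge\|\bar x-x^*\|$. Together with strong convexity, these give the remaining claims. ∎

For a scale $r>0$, we use $f_i(x)=\frac{Lr^2}3\phi_i(x/r)$, which is $L$-smooth. Passing from $\phi$ to $f$ multiplies distances by $r$, gaps by $Lr^2/(3n)$, and gradients by $Lr/(3n)$. We describe queries in the unscaled variables.

An *exposure rule* starts with a fixed set of exposed frame vectors that includes block 0. After each query is chosen, it exposes further vectors, selected according to the sequence of calls so far. A link is *hidden* if it involves a vector that remains unexposed.

Put $\tau=1/(16J\sqrt n)$. A point $x$ is *blind* if $|\langle e_{j,i},\bar x_j\rangle|\le\tau$ for every vector that is unexposed when $x$ is chosen. The rule is *sound* if, at every blind query, $\bar x$ satisfies all hidden links of the queried function.

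**Lemma C.2 (Hiding).** *Fix a sound rule and a total budget of $M$ calls. If $p\ge n+2(M+1)nJ/\tau^2$, then the output of any randomized algorithm is blind with probability at least $1/2$.*

*Proof.* Fix the random seed. Consider an auxiliary run, with the same budgets, in which each answer is computed after deleting the hidden links. Every query of this run, and its output, is a function of the previously exposed vectors.

Given those vectors, each unexposed $e_{j,i}$ is uniform on the unit sphere of a subspace of dimension at least $p-n$. Therefore $\mathbb E\langle e_{j,i},\bar x_j\rangle^2\le1/(p-n)$. By Markov's inequality and a union bound, all queries and the output are blind with probability at least $1/2$.

On this event, soundness gives $(\bar x_{j-1},\bar x_j)\in C_{j,i}$ for every deleted link of the queried function. So deleting the link does not change the projection. Values, gradients and proximal maps of the distance terms depend only on the query and these projections. By induction, the auxiliary run coincides with the real one. ∎

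If every blind output fails, then averaging over the frames gives a fixed instance on which the success probability is at most $1/2$.

### C.3. The Term $n$

Choose $I\in\{1,\dots,n\}$ and $s\in\{\pm1\}$ independently and uniformly. On $\mathbb R$, set

$$f_i(x)=\tfrac L2x^2-2n\epsilon s\,x\,\mathbf 1\{i=I\}.$$

The initial distance is $2\epsilon/L$ and the initial gap is $2\epsilon^2/L$. So (2) holds, because $K\ge2$.

The $\epsilon$-stationary sets for the two signs are disjoint. If $T\le n/4$, index $I$ is queried with probability at most $1/4$. When it is not queried, the output is independent of $s$. The success probability is thus at most $5/8$, and so $T>n/4$.

### C.4. The Term $\sqrt{nK}$

By C.3, we may assume $K\ge900n$. Put $J=\lfloor\sqrt{K/(900n)}\rfloor$ and $\eta=1/(16J^2)$. Choose

$$w_{j,i}=e_{j-1,i},\qquad \Gamma_j=1,\qquad c_j=2\tau,\qquad \lambda_j=(J+1-j)\eta,$$

$$s_0=\tfrac12,\qquad s_j=s_{j-1}-2\lambda_j-\tfrac1{8J}.$$

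Then (10) holds, and $s_0-s_J=\eta J(J+1)+\frac18\le\frac14$. Also $\nu_j=\eta/s_j\in[2\eta,4\eta]$. So Lemma C.1 applies, with initial gap at most $1/(16J)$.

Let the $k$-th call to component $i$ expose $e_{k,i}$. Its hidden links have $j\ge k+1$. Both vectors of such a link were unexposed when the query was chosen. Since $c_j=2\tau$, the rule is sound.

If $T\le nJ/2$, at least $nJ/2$ vectors stay unexposed. Along each of them, $x^*$ has coordinate at least $1/(4\sqrt n)$. A blind output $x$ therefore satisfies

$$\|\bar x-x^*\|\ge\sqrt{nJ/2}\cdot\frac3{16\sqrt n}\ge\frac{\sqrt J}8,\qquad\text{so}\qquad\|\nabla\phi(x)\|\ge\frac1{64J^{3/2}}.$$

Take $r=200n\epsilon J^{3/2}/L$. The scaled gradient has norm at least $\frac{200}{192}\epsilon>\epsilon$. The scaled initial distance and gap are at most

$$200nJ^2\epsilon/L\le R\qquad\text{and}\qquad\tfrac{40000}{48}nJ^2\epsilon^2/L\le\Delta.$$

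Hence $T>nJ/2=\Omega(\sqrt{nK})$.

### C.5. The Term $n\Lambda$

Put $\omega=n/K_R$ and $\rho=\log(2+D)/\log(2+\omega)$. By C.3, we may assume $\rho\ge256$. Then $R<\infty$ and $n\ge D\ge2^{256}-2$. Define

$$J=\lfloor\tfrac12\log\rho\rfloor\ge4,\qquad Z=2^{11}\sqrt J\,(2+\omega),\qquad \Gamma_j=\tfrac18Z^{2^{J-j}}\quad(1\le j\le J).$$

Then $\Gamma_j=8\Gamma_{j+1}^2$ for $j<J$. Moreover,

$$\log Z\le(12+\tfrac12\log J)\log(2+\omega)\le2^J\log(2+\omega).$$

Since $4^J\le\rho$, we get $Z^{2^J}\le2+D$. Consequently $\Gamma_1^2\le D$, and $4\le\Gamma_j\le\sqrt n$ for all $j$. Choose

$$w_{j,i}=\frac{\Gamma_j}{\sqrt n}u_{j-1},\quad c_j=\frac{\Gamma_j}{4\sqrt n},\quad s_j=\frac12,\quad \lambda_0=\frac{\Gamma_1^2}2,\quad \lambda_j=\frac{\Gamma_j-2}{4(1+\Gamma_j^2/n)}\ \ (j\ge1).$$

Equation (10) holds, and $\Gamma_j/16\le\lambda_j\le\Gamma_j/4$ for $j\ge1$. For $0\le j<J$, it follows that

$$\lambda_j\ge\Gamma_{j+1}^2/2\ge2\Gamma_{j+1}\lambda_{j+1}.$$

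Hence $\lambda_j\le\nu_j\le2\lambda_j\le n$ for all $j$. Lemma C.1 applies, with $\nu\ge\Gamma_J/16$ and initial gap at most $D/4$.

Split the calls into phases of length $q=\lfloor n/64\rfloor$. A call to component $i$ in phase $k$ exposes $e_{k,i}$ and all vectors in blocks below $k$. Its hidden links have $j\ge k+1$. For each of them, at most $q$ vectors of block $j-1$ were exposed when the query was chosen. At a blind query, Cauchy–Schwarz gives

$$\langle u_{j-1},\bar x_{j-1}\rangle\le\sqrt{q/n}+\sqrt n\,\tau\le\tfrac3{16}.$$

The left side of link $(j,i)$ is then at most $3\Gamma_j/(16\sqrt n)+\tau\le c_j$. So the rule is sound.

If $T\le(J-1)q$, no vector of block $J$ is exposed. A blind output then has $\langle u_J,\bar x_J\rangle\le1/16$, and so

$$\|\bar x-x^*\|\ge\tfrac14,\qquad \|\nabla\phi(x)\|\ge\Gamma_J/64=4\sqrt J\,(2+\omega). \tag{11}$$

Take $r=R/\sqrt J$. The scaled initial distance is at most $R$, and the scaled gap is at most $LR^2D/n\le\Delta$. The scaled gradient has norm at least $\frac{4LR}{3n}(2+\omega)>\epsilon$. Hence $T>(J-1)q=\Omega(n\Lambda)$. Together with C.3 and C.4, this proves part 2.

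*Proof of Remark 3.* Take $\Delta=\infty$ and choose $\epsilon$ so that $\omega=\log n$. Then $J=\Theta(\log\log n)$ for large $n$. By (11) and strong convexity, a blind output has $\phi(x)-\phi(x^*)\ge\Gamma_J/512$. After scaling, its gap is at least $LR^2(2+\omega)/(6n\sqrt J)$. The output is blind with probability at least $1/2$, and the remark follows. ∎

### C.6. Proximal Calls

We may assume $K\ge900$. Let $F$ be the scaled function of C.4 built with a single component, so that $J=\lfloor\sqrt K/30\rfloor$. Let $h$ be the sum of its distance terms with even $j$, and put $f_i=F-h$ for all $i$. The terms of $h$ act on disjoint pairs of blocks. Its proximal map is therefore determined by their projections, and Lemma C.2 applies.

Expose $e_{1,1}$ initially. Let the $k$-th proximal call expose $e_{2k,1}$ and $e_{2k+1,1}$, and let IFO calls expose nothing.

- At the $k$-th proximal call, the hidden links of $h$ have $j\ge2k+2$.
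- At an IFO call made after $k$ proximal calls, the hidden links of $f_i$ have $j\ge2k+3$.

In both cases, the two vectors of each hidden link were unexposed when the query was chosen. So the rule is sound.

If $2P+1\le J/2$, the estimate of C.4 shows that a blind output is not $\epsilon$-stationary. Therefore $P>(J-2)/4\ge\sqrt K/120-1$. This proves part 3 and completes the proof of Theorem 4.1. ∎
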